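\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfAN}{\mathsf{A}^{\mathrm N}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfW}{\mathsf{W}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
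\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sign}{sign}

\title{\bf Derivative-free Stochastic Convex Minimization under Known Nonconvex Constraints: Sample Complexity and the Need for Infeasible Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study global minimization of a convex Lipschitz function over a known, possibly nonconvex, compact set in $\R^d$. The function is observed through independent noisy evaluations with variance at most $\sigma^2$. For every set with more than one point, every $\sigma>0$ and all small $\epsilon$, we show that the minimax number of evaluations needed to return a feasible $\epsilon$-optimal point is $\sigma^2h(\epsilon)/\epsilon^2$, where $h$ is an approximate Helly number of the set. This holds up to factors polynomial in $d$ and $\log(1/\epsilon)$, and up to a logarithmic factor in the argument of $h$. Our algorithm samples infeasible points, and in general it must. For every $d\ge3$ we construct a fractal feasible set on which $\widetilde O(\epsilon^{-2})$ evaluations suffice, while any method that samples only feasible points needs $\epsilon^{-\Omega(d)}$, even without noise. For $C^2$ equality constraints satisfying a constraint qualification, the exponent of $1/\epsilon$ is generically $2+k/2$, where $k$ is the largest number of negative eigenvalues of a reduced constraint Hessian. This formula fails for a bilinear system with $k=1$, whose exponent approaches $3$ as the number of constraints grows.
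\end{abstract}

\section{INTRODUCTION}

This paper concerns the problem
\begin{equation}\label{eq:problem}
 f^*:=\min_{x\in\cX}\ \bigl\{f(x):=\E_\xi[F(x,\xi)]\bigr\},\qquad \cX:=\{x\in\cB:\ c(x)=0\}\neq\emptyset .
\end{equation}
The convex body $\cB\subset\R^d$, with $d\ge2$, and the continuous map $c:\R^d\to\R^p$ are known. The objective can only be simulated. Every closed set is the zero set of a $C^\infty$ function, so $\cX$ is an arbitrary nonempty compact subset of $\cB$. In particular, inequality and integrality constraints are covered. We impose a constraint qualification only in Section~\ref{sec:smooth}. The next two assumptions are in force throughout.

\begin{assumption}\label{as:f}
The objective $f:\R^d\to\R$ is convex and $1$-Lipschitz, and $\diam\cB\le1$.
\end{assumption}

\begin{assumption}\label{as:noise}
An oracle call at $x$ returns $F(x,\xi)$ for a fresh independent $\xi$. For $x\in\cB$, its variance is at most a known $\sigma^2$.
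\end{assumption}

The two constants in Assumption~\ref{as:f} only fix the units. An \emph{$\epsilon$-solution} is a point $x\in\cX$ with $f(x)\le f^*+\epsilon$. Let $N(\epsilon)$ be the smallest budget of oracle calls with which some randomized algorithm returns an $\epsilon$-solution with probability at least $2/3$, for every objective and noise allowed by the assumptions. Calls may be made anywhere in $\R^d$. Computation with the known constraints is not charged.

Felice, Shashaani and Roberts~\cite{FSR} study this combination of a simulated objective and exactly known equality constraints. Their SQP method samples the objective off the feasible set and drives the first-order optimality residuals to zero almost surely. Their test problem is a stochastic activity network with a nonlinear budget equation. Its completion time is a maximum of functions linear in the mean task durations, so its objective is convex. Monotonicity allows a single budget equation to be relaxed to a convex inequality, but with several such equations, or with a nonmonotone cost, the problem is in general nonconvex. Two questions follow. How much simulation does it take to solve such a problem \emph{globally}? Does it help to simulate designs that violate the constraints?

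The answer to the first question is a single geometric quantity. A \emph{cut} is an affine function whose gradient has norm at most one. For a nonempty finite family $\cL$ of cuts, put
\[
 \val(\cL):=\min_{x\in\cX}\ \max_{\ell\in\cL}\ \ell(x).
\]
The \emph{approximate Helly number} $h(\epsilon)$ of $\cX$ is the smallest integer such that every $\cL$ has a nonempty subfamily $\cL'$ with
\begin{equation}\label{eq:helly}
 |\cL'|\le h(\epsilon)\quad\text{and}\quad \val(\cL')\ge\val(\cL)-\epsilon .
\end{equation}
It is nonincreasing in $\epsilon$. It is finite because one can keep an active cut at each point of an $\epsilon$-net of $\cX$. Write $\Lambda:=\lceil\log_2(1/\epsilon)\rceil$. We prove the following results.

\begin{enumerate}
\item \emph{Every feasible set} (Theorem~\ref{th:main}). There is an absolute constant $C$ such that, for $0<\epsilon\le\min\{\sigma,\diam(\cX)/3\}$,
\[
 \frac{1}{Cd\Lambda^4}\,\frac{\sigma^2}{\epsilon^2}\,h(4\Lambda\epsilon)\ \le\ N(\epsilon)\ \le\ (d\Lambda)^C\,\frac{\sigma^2}{\epsilon^2}\,h(\epsilon/5).
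\]
\item \emph{Infeasible samples} (Theorem~\ref{th:feasible}). For each $d\ge3$ there is a set with $h(\epsilon)=O(\Lambda)$ on which methods that sample only feasible points need $\epsilon^{-\Omega(d)}$ calls. This set is not a manifold.
\item \emph{Smooth constraints} (Theorems~\ref{th:smooth} and~\ref{th:bilinear}). For generic $C^2$ constraints satisfying a constraint qualification, $N(\epsilon)=\widetilde\Theta(\epsilon^{-2-k/2})$, where $k$ counts negative eigenvalues of reduced constraint Hessians. For a bilinear system with $k=1$ and enough equations, the exponent is arbitrarily close to $3$. It returns to $5/2$ if the objective has a Lipschitz gradient.
\end{enumerate}

The symbols $\widetilde O$ and $\widetilde\Theta$ refer to a fixed $\cX$ and a fixed $\sigma>0$, and hide powers of $\Lambda$. All our bounds count oracle calls. The arithmetic performed by our algorithm can be exponential in $d$.

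\section{Related Works}

The method of~\cite{FSR} extends ASTRO-DF~\cite{ASTRO}, which reaches an $\epsilon$-stationary point of an unconstrained problem with $\widetilde O(\epsilon^{-6})$ independent samples~\cite{HSP}. These works allow a nonconvex objective and give local guarantees. We require a convex objective and give global ones.

When $\cX$ is convex, $\sigma^2/\epsilon^2$ calls suffice up to factors polynomial in $d$ and $\Lambda$~\cite{AFHKR,BLNR,Lattimore}. The underlying geometric method goes back to Nemirovski and Yudin~\cite{NY}; see also~\cite{Protasov}. Lemma~\ref{lem:min} is a version of this known result, proved here for completeness. Lemma~\ref{lem:subgrad} follows the classical reduction of separation to optimization~\cite{GLS,LSV}, in a form that keeps the required accuracy linear up to logarithms.

The closest work on nonconvex sets is by Basu and Oertel~\cite{BO}. They assume exact subgradients and bound the cost of a centerpoint method by the classical Helly number of the set. Our outer loop is their method with a tolerance. Their general lower bound does not contain the Helly number, and their upper bound excludes curved sets such as the sphere, where that number is infinite \cite[Theorem~6 and Remark~9]{BO}. Nearly matching bounds are known for mixed-integer sets with noiseless oracles~\cite{BO,BJKM,Kerger}. Related bounds hold for classifying a finite set in two or three dimensions with a separation oracle~\cite{HJR}. The sample complexity in~\cite{CZMB} counts sampled functions rather than evaluations. We know of no earlier two-sided quantitative bound for noisy evaluations on an arbitrary feasible set.

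The distinction between constraints that may and may not be violated during a simulation is standard~\cite{LW}. Larson et al.~\cite{LLPW} minimize a convex black box using only its values at integer points. Section~\ref{sec:feasible} shows how costly such a restriction can be on other sets. Its recursive construction is in the spirit of Horton's sets without large empty polygons~\cite{Horton}.

A cost of $\epsilon^{-1/2}$ per curved direction is familiar from polytope approximation~\cite{Dudley} and from indefinite quadratic programming~\cite{Vavasis}. Our proof for smooth constraints counts branch-and-bound cells, as in the cluster problem~\cite{KB}. It uses the fact that contact points lie near Lipschitz graphs, which for one homogeneous quadratic inequality appears in~\cite{MPS}. The scaling in our bilinear example is that of the Heisenberg group, and was suggested by the vertical curves of anomalous dimension in~\cite{AY}.

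\section{Inexact Function and Subgradient Evaluation}

An \emph{$\eta$-estimate} of a function value is a number within $\eta$ of it. Given $\alpha'\in(0,1)$, take the median of
\begin{equation}\label{eq:sample}
 \lceil 8\ln(1/\alpha')\rceil\ \text{ independent averages, each of }\ 1+\lfloor4\sigma^2/\eta^2\rfloor\ \text{ replications at }x\in\cB.
\end{equation}
By the Chebyshev and Hoeffding inequalities, this is an $\eta$-estimate of $f(x)$ with probability at least $1-\alpha'$.

Finite differences need $\eta$ of order $\delta^2$ to give a gradient with error $\delta$, even when the gradient is Lipschitz. That costs order $\delta^{-4}$ replications. We need only an affine minorant with error $\delta$, and we show that $\eta$ of order nearly $\delta$ is then enough. In this section, $0<\delta\le1/2$, and $\mathrm{poly}$ denotes a quantity bounded by $(d\log_2(1/\delta))^C$ for an absolute constant $C$. We use three classical facts.

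\begin{itemize}
\item[(F1)] The minimum-volume ellipsoid containing a convex body, shrunk by the factor $d$ about its center, lies in the body \cite[Section~3.1]{GLS}.
\item[(F2)] For a unit vector $a$, the set $\{z:\|z\|\le1,\ a^\top z\le1/(2d)\}$ lies in an ellipsoid whose volume is at most $e^{-1/(20d)}$ times that of the unit ball \cite[Section~3.3]{GLS}.
\item[(F3)] A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume~\cite{Grunbaum}.
\end{itemize}

\begin{lemma}\label{lem:min}
Let $\varphi$ be convex and $2$-Lipschitz on $\cB$. There are $\eta=\delta/\mathrm{poly}$ and a procedure that requests at most $\mathrm{poly}$ values of $\varphi$ in $\cB$, whatever the answers are. If all answers are $\eta$-estimates, it returns $z\in\cB$ with $\varphi(z)\le\min_\cB\varphi+\delta$.
\end{lemma}

\begin{proof}
Set
\[
 r=\frac1{4d},\qquad \theta=\frac r{\sqrt d},\qquad T=\Bigl\lceil\frac4{\theta^2}\ln\frac4{\theta\delta}\Bigr\rceil,\qquad \eta=\frac{\theta\delta}{8T+8}.
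\]
We maintain a convex body $\cP\subseteq\cB$, initially $\cB$, such that each point of $\cB\setminus\cP$ has value at least that of some evaluated point. On stopping, we return the evaluated point with the smallest estimate. Since $2\eta\le\delta/2$, it suffices to have evaluated a $(\delta/2)$-optimal point.

Stop if $\vol\cP<(\delta/4)^d\vol\cB$. In that case, for a minimizer $z^*$, the set $z^*+\frac\delta4(\cB-z^*)$ is not contained in $\cP$. All its points are $(\delta/2)$-optimal, so some evaluated point is too.

Otherwise, use affine coordinates in which the minimum-volume ellipsoid containing $\cP$ is the unit ball. By (F1), $\cP$ contains the ball of radius $1/d$. Hence $\varphi$ is $2d$-Lipschitz in these coordinates. Evaluate $0$ and the points $\pm re_i$, and let $y$ be the point $\pm re_i$ with the largest estimate. Then repeat the following step, making at most $T$ moves. Put $a=y/\|y\|$, take an orthonormal basis $u_1,\dots,u_{d-1}$ of $a^\perp$, and evaluate
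\[
 y_i^\pm=(1-\theta^2)y\pm\theta\|y\|u_i,\qquad i=1,\dots,d-1.
\]
If one of these estimates exceeds the estimate at $y$ minus $2\eta$, move $y$ to that point. We have $\|y_i^\pm\|^2\le(1-\theta^2/2)\|y\|^2$, so all these points lie in $\cP$.

\emph{Case 1: at some step no move is possible.} Then $\varphi(y_i^\pm)\le\varphi(y)$ for all $i$. By convexity, $\varphi(z)\ge\varphi(y)$ whenever $z\in\cB$ and $z-y$ lies in the cone generated by the vectors $y-y_i^\pm$. This cone is
\[
 \Bigl\{sa+\sum_iw_iu_i:\ s\ge\theta\sum_i|w_i|\Bigr\}.
\]
It contains $z-y$ if $\|z\|\le1$ and $a^\top z\ge1/(2d)$, because then $s\ge r=\theta\sqrt d$. We replace $\cP$ by $\cP\cap\{a^\top z\le1/(2d)\}$ and start again. By (F1) and (F2), this happens at most $1+20d^2\ln(4d/\delta)$ times.

\emph{Case 2: $T$ moves are made.} We stop. The final $y$ satisfies $\|y\|\le re^{-T\theta^2/4}$ and $\varphi(y)\ge\varphi(\pm re_i)-(2T+2)\eta$ for all $i$. Therefore
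\[
 \varphi(\pm re_i)\le\varphi(0)+(2T+2)\eta+e^{-T\theta^2/4}\le\varphi(0)+\theta\delta/2 .
\]
The same bound holds on the convex hull of the points $\pm re_i$, which contains the ball of radius $\theta$. For $z\in\cP$, convexity gives $(1+\theta)\varphi(0)\le\theta\varphi(z)+\varphi(-\theta z)$. Thus $\varphi(z)\ge\varphi(0)-\delta/2$ on $\cP$, and some evaluated point is $(\delta/2)$-optimal on $\cB$.
\end{proof}

\begin{lemma}\label{lem:subgrad}
There are $\eta=\delta/\mathrm{poly}\le\delta/8$ and a procedure that, given $x\in\cB$, requests at most $\mathrm{poly}$ values of $f$ in $\cB$ and returns a vector $g$ with $\|g\|\le1$. If all answers are $\eta$-estimates, then
\begin{equation}\label{eq:subgrad}
 f(z)\ge f(x)+g^\top(z-x)-\delta\qquad\text{for all }z\in\cB .
\end{equation}
\end{lemma}

\begin{proof}
Start with $\cG$ equal to the unit ball $\cG_0$. In each round, let $g$ be the centroid of $\cG$. Apply Lemma~\ref{lem:min} with accuracy $\delta/4$ to $\varphi(z)=f(z)-g^\top(z-x)$, and call the result $z$. Estimate $\varphi(z)$ and $f(x)$. If the first estimate is at least the second minus $\delta/2$, return $g$. In that case $\min_\cB\varphi\ge f(x)-\delta/2-2\eta-\delta/4$, which gives \eqref{eq:subgrad}.

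Otherwise $\varphi(z)<f(x)-\delta/4$, and we replace $\cG$ by $\cG\cap\{g':(g'-g)^\top(z-x)\le0\}$. Fix a subgradient $g^*$ of $f$ at $x$. Then
\[
 (g^*-g)^\top(z-x)\le\varphi(z)-f(x)<-\delta/4 .
\]
As $\|z-x\|\le1$, no point of $g^*+\frac\delta8(\cG_0-g^*)$ is ever removed. By (F3), there are at most $3d\ln(8/\delta)$ such rounds. If this count is exceeded, some estimate was wrong, and we return $g=0$.
\end{proof}

\section{Sampled Centerpoint Algorithm}

For $\delta\le1$, a maximal $\delta$-separated subset $\cZ$ of $\cX$ has at most $(3/\delta)^d$ points, and every point of $\cX$ is within $\delta$ of it. We call it a $\delta$-net. Algorithm~\ref{alg} keeps a set $\cR$ of net points that have not been ruled out. It samples around the point at which even the least favorable subgradient rules out the most.

\begin{algorithm}[ht]
\caption{Sampled centerpoint method}\label{alg}
\textbf{Inputs:} accuracy $\epsilon\in(0,1/2]$ and failure probability $\alpha\in(0,1)$.\\
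\textbf{Parameters:} $\delta=\epsilon/5$, a $\delta$-net $\cZ$ of $\cX$, and $\eta$ from Lemma~\ref{lem:subgrad}.
\begin{algorithmic}[1]
\STATE Set $\cR=\cZ$.
\WHILE{$\cR\ne\emptyset$}
\STATE Choose an iterate $x\in\cZ$ that maximizes $D(x):=\min_{\|g\|\le1}\bigl|\{z\in\cR:\ g^\top(z-x)\ge-2\delta\}\bigr|$.
\STATE Estimate $f(x)$ and compute $g$ by Lemma~\ref{lem:subgrad}, using \eqref{eq:sample} for every estimate.
\STATE Remove from $\cR$ all $z$ with $g^\top(z-x)\ge-2\delta$.
\ENDWHILE
\STATE Return the iterate with the smallest estimate.
\end{algorithmic}
\end{algorithm}

The iterates are feasible, but the samples in Line~4 range over $\cB$. The algorithm does not need to know $h$.

\begin{lemma}\label{lem:depth}
Each iteration removes at least $|\cR|/h(\delta)$ points.
\end{lemma}

\begin{proof}
For $x\in\cZ$, let $g_x$ attain the minimum in $D(x)$, and put $\ell_x(z)=g_x^\top(z-x)$. Since $\cZ$ is a $\delta$-net, the family of these cuts has value at least $-\delta$. By \eqref{eq:helly}, at most $h(\delta)$ of them have maximum at least $-2\delta$ on all of $\cX$. One of them is therefore at least $-2\delta$ at $|\cR|/h(\delta)$ or more points of $\cR$. Hence $\max_xD(x)\ge|\cR|/h(\delta)$.
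\end{proof}

\begin{lemma}\label{lem:upper}
With a suitable $\alpha'$ in \eqref{eq:sample}, Algorithm~\ref{alg} returns an $\epsilon$-solution with probability at least $1-\alpha$. For an absolute constant $C$, it makes at most
\[
 (d\Lambda)^C\Bigl(1+\frac{\sigma^2}{\epsilon^2}\Bigr)h(\epsilon/5)\ln\frac2\alpha
\]
oracle calls.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:depth}, the number of iterations is at most $\min\{|\cZ|,\,1+h(\delta)\ln|\cZ|\}$, whatever the estimates are. Let $m$ be the bound on the number of estimates per iteration, and take $\alpha'=\alpha/(m|\cZ|)$. Then \eqref{eq:sample} and Lemma~\ref{lem:subgrad} give the bound on the calls.

With probability at least $1-\alpha$, all estimates are $\eta$-estimates. On this event, \eqref{eq:subgrad} shows that a point $z$ removed at the iterate $x$ has $f(z)\ge f(x)-3\delta$. Some $z\in\cZ$ has $f(z)\le f^*+\delta$, and it is eventually removed. So some iterate has value at most $f^*+4\delta$, and the output has value at most $f^*+4\delta+2\eta\le f^*+\epsilon$.
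\end{proof}

\section{Complexity Analysis}

We now show that any algorithm with a small budget yields small subfamilies in \eqref{eq:helly}. In this section $\sigma>0$, and the noise is additive and Gaussian with variance $\sigma^2$. The first two lemmas are standard changes of measure.

\begin{lemma}\label{lem:test}
Let $\cU$ be a nonempty finite set. Let $f_0$ and $f_z$, $z\in\cU$, be objectives with $|f_z-f_0|\le a$ on $\R^d$. Suppose that every $\epsilon$-solution for $f_z$ lies in $S_z:=\{x:f_z(x)\ne f_0(x)\}$. If an algorithm with budget $N$ succeeds with probability at least $2/3$ on each $f_z$, then some point of $\R^d$ lies in $S_z$ for at least a fraction
\[
 \min\Bigl\{\frac13,\ \frac{4\sigma^2}{9Na^2}\Bigr\}
\]
of the indices $z\in\cU$.
\end{lemma}

\begin{proof}
Let $\beta$ be the largest such fraction over all points, and let $\hat x$ be the output. By the chain rule, the relative entropy $\mathrm{KL}(\Prb_0\|\Prb_z)$ is at most $a^2/(2\sigma^2)$ times the $\Prb_0$-expected number of calls in $S_z$. Its average over $z$ is thus at most $N\beta a^2/(2\sigma^2)$. The Pinsker and Jensen inequalities give
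\[
 \frac23\le\frac1{|\cU|}\sum_z\Prb_z(\hat x\in S_z)\le\beta+\sqrt{\frac{N\beta a^2}{4\sigma^2}} .
\]
One of the last two terms is at least $1/3$.
\end{proof}

\begin{lemma}\label{lem:two}
If $\epsilon\le\diam(\cX)/3$, then $N(\epsilon)\ge4\sigma^2/(81\epsilon^2)$.
\end{lemma}

\begin{proof}
There is a cut $\ell$ that takes the values $\pm3\epsilon/2$ at the ends of a diameter of $\cX$. The objectives $f_\pm=|\ell\mp3\epsilon/2|$ both have optimal value $0$. Their sum is at least $3\epsilon$, so they share no $\epsilon$-solution. They differ by at most $3\epsilon$ everywhere. Pinsker's inequality now gives $1/3\le\sqrt{9N(\epsilon)\epsilon^2/(4\sigma^2)}$.
\end{proof}

Lemma~\ref{lem:test} supplies a factor of order $\epsilon^{-2}$ only when $a$ is of order $\epsilon$. It therefore applies to feasible points that are nearly optimal. A subfamily in \eqref{eq:helly} must also handle the points with large gaps. We reach them by repeatedly halving the objective, while keeping the cuts already selected so that the optimal value hardly falls.

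\begin{lemma}\label{lem:lower}
If $\epsilon\le\diam(\cX)/3$, then $h(4\Lambda\epsilon)\le Cd\Lambda^4N(\epsilon)\epsilon^2/\sigma^2$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Put $N=N(\epsilon)$ and
\[
 \tau=4\Lambda\epsilon,\qquad t_j=\tau-3j\epsilon,\qquad \beta=\min\Bigl\{\frac13,\frac{\sigma^2}{9N\tau^2}\Bigr\}.
\]
Let $\cZ$ be an $\epsilon$-net of $\cX$. Take any family $\cL$, add a common constant to its members so that $\val(\cL)=\tau$, and write $\phi=\max\cL$. We build families $\cC_0\subseteq\dots\subseteq\cC_\Lambda$ of cuts of the form $2^{-i}\ell$, with $i\ge0$ and $\ell\in\cL$, such that
\begin{equation}\label{eq:invariant}
 z\in\cZ,\ \ \phi(z)<2^j\tau\quad\Longrightarrow\quad \ell(z)\ge t_j\ \text{ for some }\ell\in\cC_j .
\end{equation}
This holds for $\cC_0=\emptyset$, because $\phi\ge\tau$ on $\cX$.

Suppose $\cC_j$ has been built, with $j<\Lambda$. Let $\cL_j=\cC_j\cup2^{-j}\cL$ and $f_0=\max\cL_j$. At each $z\in\cZ$, either $2^{-j}\phi(z)\ge\tau$ or \eqref{eq:invariant} applies. Hence $f_0\ge t_j$ on $\cZ$, and
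\begin{equation}\label{eq:floor}
 f_0\ge t_j-\epsilon=t_{j+1}+2\epsilon\quad\text{on }\cX .
\end{equation}
We form $\cC_{j+1}$ from $\cC_j$ by adding members of $\cL_j$ one at a time. Let $\cU$ be the set of $z\in\cZ$ with $\phi(z)<2^{j+1}\tau$ at which all cuts selected so far are below $t_{j+1}$. Then $f_0\le2\tau$ on $\cU$. If $\cU\neq\emptyset$, define for $z\in\cU$
\[
 f_z(x)=\max_{\ell\in\cL_j}\Bigl\{\ell(x)-\bigl(\ell(z)-t_{j+1}\bigr)_+\Bigr\}.
\]
This function is convex and $1$-Lipschitz. It satisfies $f_z(z)\le t_{j+1}$, and $0\le f_0-f_z\le2\tau$ because $t_{j+1}\ge0$. By \eqref{eq:floor}, it differs from $f_0$ at each of its $\epsilon$-solutions.

Lemma~\ref{lem:test} gives a point $x$ with $f_z(x)<f_0(x)$ for at least $\beta|\cU|$ indices $z$. Let $\ell\in\cL_j$ attain $f_0(x)$. For each of these indices, $\ell$ must have been lowered in $f_z$, so $\ell(z)>t_{j+1}$. Selecting $\ell$ thus removes at least a fraction $\beta$ of $\cU$. After at most $1+\beta^{-1}\ln|\cZ|$ selections, $\cU$ is empty and \eqref{eq:invariant} holds for $j+1$.

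On $\cX$ we have $\phi\le\tau+1<2^\Lambda\tau$. Hence $\max\cC_\Lambda\ge t_\Lambda\ge\epsilon$ on $\cZ$, and $\max\cC_\Lambda\ge0$ on $\cX$. Removing the factors $2^{-i}$ does not change signs. We obtain a subfamily of $\cL$ with value at least $0=\val(\cL)-\tau$, so
\[
 h(\tau)\le\Lambda\bigl(1+\beta^{-1}d\ln(3/\epsilon)\bigr).
\]
Finally, $\beta^{-1}\le3+144\Lambda^2N\epsilon^2/\sigma^2$, and $N\epsilon^2/\sigma^2\ge4/81$ by Lemma~\ref{lem:two}.
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Under Assumptions~\ref{as:f} and~\ref{as:noise}, for every compact $\cX\subseteq\cB$ and $0<\epsilon\le\min\{\sigma,\diam(\cX)/3\}$,
\[
 \frac{1}{Cd\Lambda^4}\,\frac{\sigma^2}{\epsilon^2}\,h(4\Lambda\epsilon)\ \le\ N(\epsilon)\ \le\ (d\Lambda)^C\,\frac{\sigma^2}{\epsilon^2}\,h(\epsilon/5).
\]
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:lower} with Lemma~\ref{lem:upper} for $\alpha=1/3$.
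\end{proof}

Running Algorithm~\ref{alg} with $\epsilon=\alpha=2^{-j}$ for $j=1,2,\dots$ gives an almost sure statement. By the Borel--Cantelli lemma, with probability one the $j$th output is a $2^{-j}$-solution for all large $j$.

The number $h(\epsilon)$ is at most the classical Helly number of $\cX$, as one sees from the convex sets $\{\ell<\val(\cL)\}$. For a convex set with $n$ integer variables, that number is at most $2^n(d-n+1)$~\cite{AW}. Thus $2^n(d\Lambda)^{O(1)}(1+\sigma^2/\epsilon^2)$ calls suffice for mixed-integer problems whose objective can be simulated at fractional points.

Below we use Helly's theorem in the following form, obtained by applying it to the sets $\cP\cap\{\ell<t\}$.
\begin{itemize}
\item[(H)] If $\max\cL\ge t$ on a convex set $\cP$, then at most $d+1$ members of $\cL$ have maximum at least $t$ on $\cP$.
\end{itemize}

\section{The Cost of Sampling Only Feasible Points}\label{sec:feasible}

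We construct a self-similar set with a flat wall between every two of its cells. A convex set that avoids the walls meets at most one cell, which keeps $h$ small. Values on a wall, however, need not reveal on which side the objective decreases.

Let $d\ge3$ and $n=\max\{2,\lfloor e^{(d-1)/400}\rfloor\}$. Choose unit vectors $v_1,\dots,v_n\in\R^{d-1}$ with $|v_i^\top v_j|\le1/10$ for $i\ne j$. For $n=2$, take them orthogonal. Otherwise use random normalized sign vectors: each pair fails with probability at most $2e^{-(d-1)/200}$, and a union bound applies.

Write $x=(u,s)\in\R^{d-1}\times\R$, and let
\[
 E=\{s\ge\|u\|^2\},\qquad Q=E\cap\{s\le4\},\qquad T_i(u,s)=\bigl(v_i+\rho u,\ 1+2\rho v_i^\top u+\rho^2s\bigr),
\]
where $\rho>0$ is a small absolute constant. The affine bijection $T_i$ multiplies $s-\|u\|^2$ by $\rho^2$, so $T_iE=E$. Define the cells $Q_i=T_iQ$. For $i\ne j$, define the walls and affine functions
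\begin{align*}
 Y_{ij}=Y_{ji}&=\conv(Q_i\cup Q_j)\cap\{(v_j-v_i)^\top u=0\},\\
 \lambda_{ij}(u,s)&=1+10\bigl((v_i+v_j)^\top u-v_i^\top v_j-s\bigr)+2(v_j-v_i)^\top u .
\end{align*}
Also put $\mu(u,s)=2-s$.

\begin{lemma}\label{lem:walls}
For a sufficiently small absolute constant $\rho$, the following hold.
\begin{itemize}
\item[(a)] The cells and walls are pairwise disjoint subsets of $Q$. Every segment from $Q_i$ to $Q_j$ meets $Y_{ij}$.
\item[(b)] We have $\lambda_{ij}=\lambda_{ji}\ge1/2$ on $Y_{ij}$, and $\lambda_{ij}\le4$ on $Q_j$. On all other cells and walls, and on $E\setminus Q$, we have $\lambda_{ij}\le0$.
\item[(c)] We have $\mu\ge1/2$ on all cells and walls, and $\mu\le0$ on $E\setminus Q$.
\end{itemize}
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute. The cell $Q_i$ lies within $O(\rho)$ of $q_i=(v_i,1)$. The function $(v_j-v_i)^\top u$ takes opposite values at $q_i$ and $q_j$, each of modulus at least $0.9$. So every segment from $Q_i$ to $Q_j$ meets $Y_{ij}$, and $Y_{ij}$ lies within $O(\rho)$ of $(q_i+q_j)/2$. Near-orthogonality keeps the points $q_i$ and their midpoints a constant distance apart. This proves (a) and (c).

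Direct substitution gives
\[
 \lambda_{ij}(q_i)\le-0.8,\qquad\lambda_{ij}(q_j)\le3.2,\qquad\lambda_{ij}\Bigl(\frac{q_i+q_j}2\Bigr)=1,\qquad\lambda_{ij}(q_l)\le-5.6\quad(l\ne i,j).
\]
At every other midpoint, therefore, $\lambda_{ij}\le-1.2$. Since $\|v_i\pm v_j\|\le1.5$, the function $\lambda_{ij}$ is $28$-Lipschitz. The inequalities on cells and walls follow, and $\lambda_{ij}=\lambda_{ji}$ on $Y_{ij}$ by definition. On $E\setminus Q$ we have $s>4$ and $\lambda_{ij}\le2+18\sqrt s-10s<0$.
\end{proof}

For a word $w=i_1\cdots i_m$ of length $|w|=m\ge0$, write $T_w=T_{i_1}\circ\dots\circ T_{i_m}$. Let $\cX$ be the closure of the union of all sets $T_wY_{ij}$. Then $\cX\subseteq Q$, and $\cX$ is the disjoint union of the walls $Y_{ij}$ and the sets $T_i\cX$. By induction, $\cX\cap T_wQ=T_w\cX$. Moreover, for each $J$, the set $\cX$ is the disjoint union of the walls $T_wY_{ij}$ with $|w|<J$ and the sets $T_w\cX$ with $|w|=J$. We take $\cB=Q$. Shrinking everything by the factor $6$ makes $\diam\cB\le1$. This affects only absolute constants, so the proof uses the unscaled sets.

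\begin{theorem}\label{th:feasible}
There are absolute constants $c_0,\epsilon_0,C>0$ such that, for each $d\ge3$, the set $\cX$ above has the following properties for all $\epsilon\le\epsilon_0$ and $\sigma\ge0$.
\begin{itemize}
\item[(i)] $h(\epsilon)\le C_d\Lambda$ and $N(\epsilon)\le C_d\Lambda^C(1+\sigma^2/\epsilon^2)$, where $C_d$ depends only on $d$.
\item[(ii)] Suppose an algorithm calls the oracle only at points of $\cX$ and returns an $\epsilon$-solution with probability at least $2/3$ for every objective in Assumption~\ref{as:f}. Then its budget is at least $\epsilon^{-c_0d}$, even if the oracle is noiseless.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\cL$ have value $t$. Each wall is a convex subset of $\cX$. By (H), we can select at most $(d+1)n^2$ cuts whose maximum is at least $t$ on all the walls $Y_{ij}$. Let $K$ be the convex set on which all selected cuts are below $t$. It avoids these walls, so it meets at most one cell $Q_i$ by Lemma~\ref{lem:walls}(a). If it meets none, we are done. Otherwise we repeat the selection for the images of the walls under $T_i$, and continue in this way.

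After $J$ rounds, $K\cap\cX\subseteq T_wQ$ for one word $w$ of length $J$. On $T_wQ$, the coordinate $u$ varies by at most $4\rho^J$, and $0\le s-\|u\|^2\le4\rho^{2J}$. So its diameter is at most $\epsilon$ for some $J=O(\Lambda)$. We add one cut that is active at a point of $T_w\cX$. The resulting subfamily has value at least $t-\epsilon$ and at most $(d+1)n^2J+1$ members. The bound on $N(\epsilon)$ follows from Lemma~\ref{lem:upper}.

(ii) Fix $J\ge1$ and consider the affine functions
\[
 \ell_{w,i,j}=8^{|w|}\,\lambda_{ij}\circ T_w^{-1}\quad(|w|<J,\ i\neq j),\qquad \ell_w=8^J\,\mu\circ T_w^{-1}\quad(|w|=J).
\]
If $x\in\cX$, then $T_w^{-1}x$ lies either in $\cX$ or in $E\setminus Q$. Lemma~\ref{lem:walls} therefore gives the signs of these functions on $\cX$. The function $\ell_{w,i,j}$ can be positive only on $T_wY_{ij}$, where it is at least $8^{|w|}/2$, and on $T_{wj}\cX$, where it is at most $8^{|w|+1}/2$. The function $\ell_w$ is positive only on $T_w\cX$, where it is at least $8^J/2$.

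Let $f_0$ be the maximum of zero and all these functions. For a word $z$ of length $J$, define $f_z$ in the same way, but omit $\ell_z$ and every $\ell_{w,i,j}$ for which $wj$ is a prefix of $z$. We claim that
\begin{equation}\label{eq:hidden}
 f_z=0\ \text{ on }T_z\cX,\qquad f_z=f_0\ge1/2\ \text{ on }\cX\setminus T_z\cX .
\end{equation}
The first statement holds because every function that can be positive on $T_z\cX$ was omitted. On a wall $T_wY_{ij}$ with $|w|<J$, the only functions that can be positive are $\ell_{w,i,j}$, $\ell_{w,j,i}$ and functions attached to shorter words. The latter are at most $8^{|w|}/2$ there. So the maximum is the common value of $\ell_{w,i,j}$ and $\ell_{w,j,i}$, and at least one of these two is kept. Likewise, on $T_w\cX$ with $|w|=J$ and $w\ne z$, the maximum is $\ell_w$, which is kept. This proves \eqref{eq:hidden}.

The linear part of $T_i^{-1}$ has norm at most $4/\rho^2$. Hence there is an absolute constant $M>1$ such that all the functions $M^{-J}f_z$ are $1$-Lipschitz. Take the largest $J$ with $M^{-J}/2>\epsilon$. By \eqref{eq:hidden}, every $\epsilon$-solution for $M^{-J}f_z$ lies in $T_z\cX$.

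Fix the random seed of an algorithm with budget $N$, and run it on $M^{-J}f_0$ without noise. Its calls and its output meet at most $N+1$ of the $n^J$ sets $T_z\cX$. For every other $z$, its run on $M^{-J}f_z$ is identical and fails. Averaging over $z$ and the seed gives $N+1\ge\frac23n^J$. The result follows because $\ln n=\Omega(d)$ and $J=\Omega(\log(1/\epsilon))$.
\end{proof}

Sampling every point of a net uses $\widetilde O(\epsilon^{-2-d})$ feasible calls on any set. The exponent in (ii) therefore has the largest possible order in $d$. Without noise, the theorem separates a polylogarithmic cost from a power of $1/\epsilon$ in every dimension $d\ge3$.

\section{Smooth Equality Constraints}\label{sec:smooth}

We now estimate $h$ for smooth constraints with linearly independent gradients, as in~\cite{FSR}. In this section, constants may depend on $c$ and $\cB$.

\begin{assumption}\label{as:cq}
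The map $c$ is $C^2$, with $1\le p<d$ and Jacobian $\sfA$. For every $x\in\cX$, the matrix $\sfA(x)$ has rank $p$, and $x+\ker\sfA(x)$ meets the interior of $\cB$.
\end{assumption}

Let the columns of $\sfAN(x)$ be an orthonormal basis of $\ker\sfA(x)$. For $y\in\R^p$, define
\[
 \sfW(x,y)=\sum_{i=1}^py_i\nabla^2c_i(x),\qquad \sfH(x,y)=\sfAN(x)^\top\sfW(x,y)\,\sfAN(x).
\]
Over all $x\in\cX$ and $y\ne0$, let $k$ be the largest number of negative eigenvalues of $\sfH(x,y)$, and let $\bar k$ be the largest number of nonpositive eigenvalues. By Assumption~\ref{as:cq}, any $x\in\cX$ can be moved slightly along $\{c=0\}$ into the interior of $\cB$. Hence $k$ is attained at an interior point.

The assumption gives $0\in\operatorname{int}\sfA(x)(\cB-x)$ for all $x\in\cX$. Robinson's stability theorem~\cite{Robinson} and compactness then give the error bound
\begin{equation}\label{eq:errorbound}
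 \dist(x,\cX)=O(\|c(x)\|)\qquad\text{for }x\in\cB .
\end{equation}
We also use Finsler's lemma: if a symmetric matrix $\sfW$ is positive definite on the kernel of $\mathsf S\succeq0$, then $\sfW+\Gamma\mathsf S\succ0$ for large $\Gamma$.

\begin{lemma}\label{lem:count}
Under Assumption~\ref{as:cq}, $h(\epsilon)=O(\Lambda\epsilon^{-\bar k/2})$.
\end{lemma}

\begin{proof}
Let $\cL$ have value $t$, and put $K=\{x\in\cB:\max\cL(x)\le t-\epsilon\}$. This compact convex set is disjoint from $\{c=0\}$, and its points have distance at least $\epsilon$ from $\cX$. All constants below are independent of $\cL$ and $\epsilon$.

Call a dyadic cube $Q$ \emph{active} if $\conv(Q\cap\cX)$ meets $K$. Start with the unit cubes that meet $\cX$, and subdivide active cubes repeatedly. If $Q$ has side $r$, Taylor's theorem gives $\|c\|=O(r^2)$ on $\conv(Q\cap\cX)$. By \eqref{eq:errorbound}, an active cube contains a point of $K$ within $O(r^2)$ of some $x\in\cX$. Thus active cubes have $r=\Omega(\sqrt\epsilon)$, and the subdivision stops. By (H), each final cube needs only $d+1$ cuts. It remains to show that, for small $r$, there are $O(r^{-\bar k})$ active cubes of side $r$.

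Let $\psi=\dist(\cdot,K)$. For an active cube $Q$ and the point $x$ above, let $x_Q$ minimize $\psi(x')+\|x'-x\|^2$ subject to $c(x')=0$. Then $0<\psi(x_Q)=O(r^2)$, and $x_Q$ is within $O(r)$ of both $x$ and $Q$. Near $x_Q$, the function $\psi$ is $C^1$ with unit gradient. For small $r$, the smallest singular value of $\sfA(x_Q)$ is bounded away from zero. So there is a multiplier $y_Q$ with
\[
 \nabla\psi(x_Q)+\sfA(x_Q)^\top y_Q=O(r),\qquad 1/C_1\le\|y_Q\|\le C_1 .
\]
Let $Q'$ be another active cube of side $r$, and put $s=x_{Q'}-x_Q$. Convexity gives $\nabla\psi(x_Q)^\top s\le\psi(x_{Q'})=O(r^2)$. Since $c$ vanishes at both points, there is $\tilde x$ between them with
\[
 0=y_Q^\top\sfA(x_Q)s+\tfrac12s^\top\sfW(\tilde x,y_Q)s.
\]
Combining these relations yields
\begin{equation}\label{eq:pair}
 s^\top\sfW(\tilde x,y_Q)s\le C_2\bigl(r^2+r\|s\|\bigr).
\end{equation}

Now fix $(x^0,y^0)$ in the compact set $\cX\times\{1/C_1\le\|y\|\le C_1\}$. Let $\sfP$ be the orthogonal projection onto the subspace of $\ker\sfA(x^0)$ belonging to the nonpositive eigenvalues of $\sfH(x^0,y^0)$. Its rank is at most $\bar k$. Finsler's lemma gives $\gamma,\Gamma>0$ such that, for all $s$,
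\[
 s^\top\sfW(x^0,y^0)s+\Gamma\bigl(\|\sfA(x^0)s\|^2+\|\sfP s\|^2\bigr)\ge2\gamma\|s\|^2 .
\]
For chords $s$ of $\{c=0\}$ in a small ball about $x^0$, the ratio $\|\sfA(x^0)s\|/\|s\|$ is as small as we wish. Hence there is a product of open balls about $(x^0,y^0)$ with the following property. If it contains both $(x_Q,y_Q)$ and $(x_{Q'},y_{Q'})$, then \eqref{eq:pair} implies
\[
 \gamma\|s\|^2\le C_2\bigl(r^2+r\|s\|\bigr)+\Gamma\|\sfP s\|^2 .
\]
In particular, $\|\sfP s\|\le r$ forces $\|s\|=O(r)$. The points $\sfP x_Q$ can be covered by $O(r^{-\bar k})$ sets of diameter $r$. Each such set accounts for $O(1)$ of the cubes whose pairs lie in this neighborhood. Finitely many neighborhoods cover the compact set, and for small $r$ they contain all pairs $(x_Q,y_Q)$. This gives the required count.
\end{proof}

\begin{lemma}\label{lem:bumps}
Under Assumption~\ref{as:cq}, $N(\epsilon)=\Omega(\sigma^2\epsilon^{-2-k/2})$. If $k\ge1$, this holds even for objectives whose gradient is $1$-Lipschitz on $\cB$.
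\end{lemma}

\begin{proof}
For $k=0$, use Lemma~\ref{lem:two}. Otherwise, let $(x^0,y)$ attain $k$, with $x^0$ in the interior of $\cB$. Let $V\subseteq\ker\sfA(x^0)$ be a $k$-dimensional subspace on which $\sfW(x^0,y)$ is negative definite. Let $\sfP$ project orthogonally onto $V^\perp\cap\ker\sfA(x^0)$. Put
\[
 f_0(x)=-y^\top c(x)+\Gamma\bigl(\|c(x)\|^2+\|\sfP(x-x^0)\|^2\bigr)+\Gamma'\bigl(\|x-x^0\|^2-r_0^2\bigr)_+^3 .
\]
By Finsler's lemma, for large $\Gamma$ and small $r_0$, the sum of the first two terms has a positive definite Hessian for $\|x-x^0\|\le2r_0$. The last term is convex and $C^2$, and its Hessian is at least $54\Gamma'r_0^4I$ outside that ball. So $f_0$ is strongly convex on $\cB$ for large $\Gamma'$. It is nonnegative on $\cX$. Near $x^0$, it vanishes on the $k$-dimensional manifold $\{c=0,\ \sfP(x-x^0)=0\}$.

Scale $f_0$ so that its gradient and Hessian have norm at most $1/2$ on $\cB$. Outside $\cB$, replace it by the supremum of its tangent planes at points of $\cB$. Let $r=C_3\sqrt\epsilon$. For small $\epsilon$, choose a set $\cU$ of $\Omega(r^{-k})$ points of the manifold near $x^0$ whose balls of radius $r$ are disjoint and lie in the interior of $\cB$. Define
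\[
 f_z(x)=f_0(x)-2\epsilon\bigl(1-\|x-z\|^2/r^2\bigr)_+^3,\qquad z\in\cU .
\]
The perturbation has gradient $O(\sqrt\epsilon)$ and Hessian $O(C_3^{-2})$. For large $C_3$ and small $\epsilon$, each $f_z$ is therefore convex and $1$-Lipschitz, with a $1$-Lipschitz gradient on $\cB$. Its $\epsilon$-solutions have negative value, so they lie where $f_z\ne f_0$. These regions are disjoint. Lemma~\ref{lem:test} with $a=2\epsilon$ gives $N\ge|\cU|\sigma^2/(9\epsilon^2)$ once $|\cU|>3$.
\end{proof}

\begin{theorem}\label{th:smooth}
Suppose Assumptions~\ref{as:f}--\ref{as:cq} hold and $\sigma>0$. Then $N(\epsilon)=\Omega(\epsilon^{-2-k/2})$ and $N(\epsilon)=\widetilde O(\epsilon^{-2-\bar k/2})$. Among the maps $c$ that satisfy Assumption~\ref{as:cq} with $\cX\neq\emptyset$, those with $k=\bar k$ form an open dense subset in the $C^2$ norm on $\cB$.
\end{theorem}

\begin{proof}
The bounds follow from Theorem~\ref{th:main} and Lemmas~\ref{lem:count} and~\ref{lem:bumps}. By compactness, a small perturbation of $c$ preserves Assumption~\ref{as:cq} and cannot increase $\bar k$. By the implicit function theorem at an interior point attaining $k$, it keeps $\cX$ nonempty and cannot decrease $k$. Since $k\le\bar k$, the condition $k=\bar k$ is open.

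For density, let $(x^0,y)$ attain $\bar k$, with $\|y\|=1$. Replace $c(x)$ by $c(x)-t\|x-x^0\|^2y$ for small $t>0$. This preserves $c(x^0)$ and $\sfA(x^0)$, and subtracts $2tI$ from $\sfH(x^0,y)$. The new $k$ is thus at least the old $\bar k$, which is at least the new $\bar k$.
\end{proof}

Structured constraints need not be generic. Consider the $p$ bilinear equations $z=su$, which describe a stream $u$ split in a variable proportion $s$:
\begin{equation}\label{eq:bilinear}
 \cB=\bigl\{(s,u,z)\in\R\times\R^p\times\R^p:\ |s|,\|u\|,\|z\|\le\tfrac14\bigr\},\qquad c(s,u,z)=z-su .
\end{equation}
Assumption~\ref{as:cq} holds, since the tangent step $(-s,-u,-2su)$ leads from $(s,u,su)$ into the interior of $\cB$. The tangent space is parametrized by $(\dot s,\dot u)$, and the reduced Hessian is the form $-2\dot s\,y^\top\dot u$. So $k=1$ and $\bar k=p$. The directions of zero curvature turn out to change the exponent. The reason is that a long ordered list of points can be split at every position by a hyperplane with a large margin.

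\begin{lemma}\label{lem:order}
For each $\theta>0$ there are integers $p_0,n_0\ge2$ and a constant $\kappa\in(0,1]$ with the following property. For every $p\ge p_0$ and every power $n$ of $n_0$, there are points $u_1,\dots,u_n\in\R^p$ and affine functions $\psi_i(u)=w_i^\top u+\beta_i$ such that
\[
 \|u_j\|\le\tfrac14,\qquad\|w_i\|+|\beta_i|\le\tfrac12,\qquad\sign(j-i)\,\psi_i(u_j)\ge\kappa n^{-\theta}\quad(i\ne j).
\]
\end{lemma}

\begin{proof}
Choose an integer $q\ge1$ with $2\log_2(36q)/q\le\theta$. Put $n_0=2^q$ and $\rho=1/(36q)$. Index coordinates by the $2n_0-2$ nonroot nodes of a complete binary tree of depth $q$, and order its leaves from left to right. For a leaf $m$, let $\bar a_m$ be the indicator of the path to $m$. Let $\bar b_m$ equal $1$ at the left siblings of the nodes on this path, $-1$ at their right siblings, and $0$ elsewhere. Then
\[
 \|\bar a_m\|=\|\bar b_m\|=\sqrt q,\qquad-\bar b_m^\top(\bar a_{m'}-\bar a_m)=\sign(m'-m).
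\]
For a list of triples $(a_i,b_i,t_i)$, write $G(i,j)=t_j-t_i-b_i^\top(a_j-a_i)$. Start with the single triple $(0,0,0)$. Repeatedly replace the list by the triples
\[
 \bigl(\bar a_m+\rho a_i,\ \ \bar b_m+\rho b_i,\ \ \rho\,\bar b_m^\top a_i+\rho^2t_i\bigr),
\]
ordered lexicographically by $(m,i)$. By induction, $\|a_i\|,\|b_i\|\le2\sqrt q$ and $|t_i|\le3q\rho$.

For two new triples with the same $m$, the new value of $G$ is exactly $\rho^2G(i,j)$. For $m\ne m'$, it differs from $\sign(m'-m)$ by at most $6q\rho+4q\rho+8q\rho=1/2$. After $L$ steps there are $n=n_0^L$ triples, and
\[
 \sign(j-i)\,G(i,j)\ge\rho^{2L}\ge n^{-\theta}\qquad(i\neq j).
\]
Take $p_0=2n_0-1$, $u_j=(a_j,t_j)$ and $\psi_i(a,t)=t-t_i-b_i^\top(a-a_i)$. Rescale the points and functions by constants depending only on $q$, and pad with zero coordinates if $p>p_0$.
\end{proof}

\begin{theorem}\label{th:bilinear}
Consider \eqref{eq:bilinear} with $p\ge2$ and $\sigma>0$, under Assumptions~\ref{as:f} and~\ref{as:noise}.
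\begin{itemize}
\item[(i)] We have $N(\epsilon)=\widetilde O(\epsilon^{-3})$. For each $\theta>0$, we have $N(\epsilon)=\Omega(\epsilon^{-3+\theta})$ once $p$ is large enough.
\item[(ii)] If the objectives are restricted to have a $1$-Lipschitz gradient on $\cB$, the minimax budget is $\widetilde\Theta(\epsilon^{-5/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The slices of $\cX$ with fixed $s$ are convex. There are $O(1/\epsilon)$ slices whose union comes within $\epsilon$ of every point of $\cX$. By (H), $h(\epsilon)=O(1/\epsilon)$, and Theorem~\ref{th:main} gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:order} with $\theta/2$ in place of $\theta$. Put $\gamma=\kappa n^{-\theta/2}$, $\epsilon=1/(2n)$ and $s_i=-1/4+i\epsilon$. The functions
\[
 \ell_i(s,u,z)=-w_i^\top(z-s_iu)-\beta_i(s-s_i),\qquad i=1,\dots,n,
\]
are cuts, and $\ell_i=-(s-s_i)\psi_i(u)$ on $\cX$. Every feasible $s$ is within $\epsilon$ of some $s_i$, so this family has value at least $-\epsilon$.

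At the feasible point $(s_j,u_j,s_ju_j)$, we have $\ell_i\le-\gamma\epsilon|i-j|$. A subfamily with value at least $-2\epsilon$ must therefore contain, for each $j$, an index $i$ with $|i-j|\le2/\gamma$. Hence
\[
 h\bigl(1/(2n)\bigr)\ge n\gamma/5=\Omega(n^{1-\theta/2}).
\]
Since $h$ is monotone and $n$ runs through a geometric sequence, $h(\epsilon)=\Omega(\epsilon^{-1+\theta/2})$ for all small $\epsilon$. Theorem~\ref{th:main} completes the proof of (i).

(ii) The lower bound is Lemma~\ref{lem:bumps} with $k=1$. For the upper bound, take a grid of $O(\epsilon^{-1/2})$ points in $[-1/4,1/4]$ that contains both endpoints and has spacing at most $\sqrt\epsilon$. Let $(s^*,u^*,s^*u^*)$ be optimal. The function $s\mapsto f(s,u^*,su^*)$ has a $2$-Lipschitz derivative, which vanishes at $s^*$ unless $s^*$ is an endpoint. So some grid slice contains an $(\epsilon/4)$-solution. On each grid slice, minimize $u\mapsto f(s,u,su)$ to accuracy $\epsilon/4$ by Lemma~\ref{lem:min} and \eqref{eq:sample}. Compare the results using $(\epsilon/4)$-estimates and return the best. This takes $\widetilde O(\epsilon^{-5/2})$ calls.
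\end{proof}

\section{Conclusion}

For a convex Lipschitz objective with independent noise, the approximate Helly number of a known feasible set determines the simulation budget for global optimization, up to the polynomial factors and the change of scale in Theorem~\ref{th:main}. Attaining this budget can require infeasible samples. For generic smooth equality constraints, the exponent can be read from the reduced constraint Hessians. For bilinear constraints it can be larger, and it then depends on whether the objective is smooth.

We have not determined the exponent for all smooth systems with $k<\bar k$, including \eqref{eq:bilinear} for a given $p\geq2$. We also do not know whether infeasible samples can improve the exponent under Assumption~\ref{as:cq}. A practical version of Algorithm~\ref{alg} would have to replace the explicit net by sampling or by branch and bound.

\end{document}
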